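# Order-Optimal Cumulative Regret for General Convex Federated Learning with Õ(d) Bits per Client

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online stochastic convex optimization in $\mathbb R^d$ by $M$ clients that query noisy gradients in parallel for $T$ time instants and communicate through a server. Salgia, Gabay, Zhao and Cohen treated smooth, strongly convex objectives with $O(d\log MT)$ bits per client, and asked about general convex objectives and lower bounds. For general convex objectives, earlier methods that attain the centralized rate use a number of bits per client that is polynomial in $T$ or quadratic in $d$. We show that $O(d\log^6 MT)$ bits suffice, whether or not the objective is smooth. The expected regret is $O(\sqrt{MT})$ plus a term of lower order in $T$. For long horizons, the algorithm also attains the optimal trade-off between regret and uplink bits, up to logarithmic factors.

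## I. Introduction

A single learner with $MT$ noisy gradients of a convex function incurs cumulative regret of order $\sqrt{MT}$. If the queries are divided among $M$ clients that never communicate, the regret is of order $M\sqrt T$. We ask how many bits each client must exchange to remove this factor $\sqrt M$.

Salgia, Gabay, Zhao and Cohen [1] proposed counting all bits sent over the horizon. Their algorithm CEAL uses only logarithmically many gradient exchanges, because gradient descent converges geometrically on smooth, strongly convex functions. They left open the extension to general convex functions and the question of lower bounds.

Without strong convexity, optimization takes many sequential steps, and the usual methods have every client report at every step. Passing one SGD iterate from client to client avoids this cost, but takes time $MT$ instead of $T$. The difficulty is to keep all clients useful at once while each of them rarely communicates.

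### A. Main Results

We give an algorithm, Relay And REplay (RARE), for the noise model of [1]. Let $\sigma$ be the noise level and $D$ a bound on the norm of a minimizer.

- For every smooth convex or Lipschitz convex objective, RARE has expected regret $O(\sigma D\sqrt{MT})$ plus a lower-order term (Theorem 1). The leading term has no logarithmic factor.
- Each client sends and receives $O(d\log^6 MT)$ bits in expectation over the whole horizon (Theorem 2).
- With a total uplink budget of $\tilde O(Sd)$ bits, where $2\le S\le M$, the leading term is $M\sigma D\sqrt{T/S}$. No algorithm improves on this by more than logarithmic factors (Theorem 3).

Over polynomially long horizons, minimizing a general convex function in parallel therefore costs about as many bits as estimating one Gaussian mean.

The clients take turns extending a single trajectory. After its turn, a client repeatedly queries the points it has just visited, and reports refined sums of their gradients at geometrically spaced times. Those points are never transmitted. The trajectory is thus driven by recent gradients that are very noisy and older gradients that are accurate. We add correlated noise so that the process becomes a volume-preserving system with hidden momenta. An entropy inequality then shows that the temporary errors do not accumulate.

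### B. Related Work

For smooth convex objectives, accelerated minibatch SGD [2], [3] attains the centralized rate with order $(MT)^{1/4}$ vectors per client. Woodworth et al. [4] showed that this many rounds are essentially necessary in high dimension when only the noise variance is bounded. Their noise depends on the query point, so their bound does not cover the model of [1]. One-shot averaging [5] sends one vector per client, but needs strong convexity and a Lipschitz Hessian.

The closest result for Lipschitz objectives is the cutting-plane method of Salgia, Pavlovic, Chi and Zhao [6], which reaches error $\tilde O(1/\sqrt{MT})$ with $\tilde O(d^2)$ bits per client. They allow the noise law to depend on the query point, and also state an $\Omega(d^2)$ lower bound. Our results show that no such bound holds for additive noise at polynomially long horizons. Some dependence of the horizon on $d$ is unavoidable without smoothness [7]. Marsden et al. [8] study isotropic noise in the sequential setting.

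Our main contribution is the upper bound. The lower bound adapts known arguments for distributed mean estimation [9], [10].

Several ingredients come from earlier work:

- Matching a response kernel to a noise covariance is the fluctuation–dissipation relation [11]. Topping up gradient noise for this purpose appears in [12].
- The entropy argument follows the derivation of the second law for a system coupled to a heat bath [13].
- Contraction of time averages of Hamiltonian flow is used for deterministic optimization in [14].
- We also use gradients at a random point of a segment [15], dyadic partial sums [16], and the near-flatness of convex functions around random points [17].

## II. Problem Formulation

The objective $f:\mathbb R^d\to\mathbb R$ is convex and has a minimizer $x^*$ with $\|x^*\|\le D$. It is either $\beta$-smooth or $L$-Lipschitz. In the second case, $\nabla f$ denotes a fixed measurable choice of subgradient.

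At each time $t\le T$, each of the $M\ge2$ clients picks $x_t^m$ and observes $\nabla f(x_t^m)+\xi_t^m$. As in [1], the noise vectors are i.i.d., have mean zero and satisfy
$$\mathbb E\exp\langle v,\xi\rangle\le\exp\big(\sigma^2\|v\|^2/2d\big)\qquad\text{for all }v\in\mathbb R^d .$$
Their law is otherwise unknown. The cumulative regret is
$$R(T)=\sum_{m=1}^M\sum_{t=1}^T\big[f(x_t^m)-f(x^*)\big].$$

After each time instant, any client may send a bit string to the server, and the server may then send bit strings to any clients. The costs $C_{\rm u}(T)$ and $C_{\rm d}(T)$ are the expected numbers of bits that a client sends and receives, averaged over the clients.

The setting differs from [1] in four ways. The domain is unconstrained. The values of $T$, $D$, $\sigma$ and $\beta$ or $L$ are known. All parties share a random seed. Downlink messages are addressed to individual clients and charged per recipient.

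Throughout, $\Lambda=1+\log_2(MT)$, and $C$ denotes an absolute constant that may change between occurrences.

## III. Algorithm Description

RARE has one parameter, the number of active clients $S=2^J\in[2,M]$.

We measure $x$ in units of $D$, and $f$ in units of $(\sigma+\beta D)D$ or $(\sigma+L)D$. We may therefore assume that $D=1$, $\sigma\le1$, and $f$ is 1-smooth or 1-Lipschitz.

### A. Basic Structure of RARE

The algorithm runs in epochs. An epoch starts with a common point $w$ and an accuracy level $\varepsilon\le1$. It works with
$$F(x)=f(x)-f(x^*)+\tfrac\alpha2\|x\|^2,\qquad \alpha=\delta\varepsilon,\quad\delta=10^{-3}.$$
A client observes $\nabla F(x)$ by adding $\alpha x$ to its observation of $\nabla f(x)$.

**Slots and blocks.** An epoch has $n$ steps $t=0,\dots,n-1$. They are grouped into *slots* $[kK,(k+1)K)$, where $K$ is a power of two. The last slot may be cut short.

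A *block* is a dyadic interval of steps that meets $[0,n)$ and has length at most $SK$. Each step lies in $\ell=1+\log_2(SK)$ blocks. Define
$$a(t,u)=1+\frac{\#\{\text{blocks containing both }t\text{ and }u\}}{\ell}\in[1,2].$$
A block that meets two disjoint blocks $B,B'$ contains both. Hence $a$ is constant on $B\times B'$. We write $a[k,s]$ for its value on distinct slots $k$ and $s$.

**Replay.** Client $s\bmod S$ *leads* slot $s$, during which it generates and queries points $y_t$. We call this pass 0. In slot $s+i$, for $1\le i<S$, it queries the same points again; this is pass $i$. In each pass, every point is observed twice.

Let $P_0=\{0\}$ and $P_j=\{2^{j-1},\dots,2^j-1\}$ for $1\le j\le J$. The *report* $\rho_{s,j}$ is $\kappa$ times the sum of the first observations in a pass, averaged over the passes in $P_j$. Here $\kappa$ is a step size given below. The report is uploaded at the end of slot $s+2^j-1$, unless the epoch is over. Put
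$$k_j(s)=2^j\big(\lceil s/2^j\rceil+1\big)\quad(0\le j\le J),\qquad k_{J+1}(s)=\infty .$$
Report $\rho_{s,j}$ is *in force* in the slots $k\in[k_j(s),k_{j+1}(s))$. It arrives in time because $k_j(s)\ge s+2^j$. Since $k_0(s)=s+1$, exactly one report from slot $s$ is in force in each later slot.

**Relay.** Before slot $k$, the server gives its leader the current position $x_{kK}$ and the drift
$$\Delta_k=\sum_{s<k}a[k,s]\cdot(\text{the report from slot }s\text{ in force in slot }k).$$
At each step $t$ of the slot, the leader takes $U_t$ uniform on $[0,1]$ and computes
$$
\begin{aligned}
v_t&=\nu_t-\Delta_k-\kappa\sum_{kK\le u<t}a(t,u)G_u,\\
y_t&=x_t+U_tv_t,\\
x_{t+1}&=x_t+v_t-2\kappa(1-U_t)G_t'.
\end{aligned}\tag{1}
$$
Here $G_t,G'_t$ are its two observations of $g_t:=\nabla F(y_t)$, and $\nu_t$ is the injected noise of Section III-C.

### B. The epoch lengths

**The Noise Shaping Routine.** Each observation above is formed from $b$ queries at the same point, so that its noise is nearly isotropic Gaussian with total variance $\bar\sigma^2$. If the noise is known to be $\mathcal N(0,\sigma^2I/d)$, take $b=1$ and $\bar\sigma=\sigma$.

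Otherwise, let $b_0=\lceil C_1dS\Lambda^5\rceil$ for a large constant $C_1$, and set $b=3b_0$ and $\bar\sigma^2=2\sigma^2/b_0$. The client proceeds as follows.

1. Average the first $b_0$ answers.
2. Pair the other answers, and let $\zeta_i$ be the difference in pair $i$ divided by $\sqrt2$. Let $\hat\Sigma$ be the Frobenius projection of $b_0^{-1}\sum_i\zeta_i\zeta_i^\top$ onto $\{0\preceq\Sigma\preceq\sigma^2I/d\}$.
3. Add to the average a centered Gaussian vector with covariance $(2\sigma^2I/d-\hat\Sigma)/b_0$.

**Parameters.** Let $n_0=\Lambda^2/\varepsilon$ in the smooth case and $n_0=d\Lambda^2\varepsilon^{-25/13}$ in the Lipschitz case. For a large absolute constant $C_0$, set
$$n=\Big\lceil C_0\max\Big\{\frac{\bar\sigma^2}{S\varepsilon^2},\,n_0\Big\}\Big\rceil,\qquad \kappa=\frac1{\delta^3\varepsilon n^2},\qquad\tau=\frac{\delta\varepsilon}{d\Lambda}.$$
Let $K$ be the largest power of two not exceeding $\min\{n,K_0\}$, where
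$$K_0=\frac{\tau d}{32\Lambda^2\kappa\bar\sigma^2}=\frac{\delta^4\varepsilon^2n^2}{32\Lambda^3\bar\sigma^2}.$$
For large $C_0$ we have $K_0\ge\max\{1,n/(S\Lambda^3)\}$. So $K$ is well defined, and an epoch has at most $3S\Lambda^3$ slots.

An epoch lasts $2bn$ time instants and is run only if it fits in the remaining horizon. In particular, $n\le T$ and $\ell\le\Lambda$.

### C. The injected noise

Let $\xi_{u,i}$ be the noise in the first observation of $y_u$ in pass $i$. Suppose $i\in P_j$ with $j<J$. This noise adds $-\kappa a(t,u)\xi_{u,i}/|P_j|$ to $v_t$ for all $t$ in an interval. We split that interval into disjoint blocks, none containing $u$:

- The slots in which the corresponding report is in force form one or two blocks of length $2^jK$. Indeed, $k_j(s)$ is a multiple of $2^j$, and $k_{j+1}(s)-k_j(s)\in\{2^j,2^{j+1}\}$.
- If $i=0$, the interval also includes the steps after $u$ in the same slot. These form the right halves of the blocks of length at most $K$ whose left half contains $u$.

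Define a matrix $A$, with rows indexed by blocks and columns by pairs $(u,i)$. For each block $B$ in this splitting, put
$$A_{B,(u,i)}=-\sqrt{\kappa\ell}\;a(t,u)/|P_j|\qquad(t\in B).$$
This value does not depend on the choice of $t$. All other entries are zero, so $A$ is known in advance.

Let $q^0\in\mathbb R^d$, and let $p',p''$ each consist of one vector in $\mathbb R^d$ per block. They are drawn independently from the shared seed:
$$q^0\sim\mathcal N(0,\tau I),\qquad p'\sim\mathcal N\Big(0,\big(\tfrac\tau2I-\tfrac{\bar\sigma^2}dAA^\top\big)\otimes I_d\Big),\qquad p''\sim\mathcal N(0,\tfrac\tau2I).$$
Lemma 2 shows that the middle covariance is positive semidefinite. The injected noise is
$$\nu_t=\sqrt\kappa\,q^0+\sqrt{\kappa/\ell}\sum_{B\ni t}(p'_B+p''_B).$$

### D. The Communication Strategy

**Quantization.** We use subtractive dithering [18] with resolution $\gamma=1/(\sqrt d\,\Lambda T^2)$. To send $z$, the sender rounds $z/\gamma+W$ to the nearest integer vector, where $W$ is a fresh shared vector uniform on $[0,1]^d$. The receiver subtracts $W$ and multiplies by $\gamma$.

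For every $z$, the error is uniform on $[-\gamma/2,\gamma/2]^d$. The errors are therefore independent of one another and of the oracle noise and other random inputs. Positions are forwarded without being quantized again, and $x_{kK}$ denotes the decoded position.

**Encoding.** Each integer $z$ is sent with a sign bit and an Elias code, using $O(\log(2+|z|))$ bits.

> **Algorithm 1: RARE**
>
> 1. Set $w\leftarrow0$ and $\varepsilon\leftarrow1$.
> 2. While the next epoch fits in the remaining horizon:
>    - From the seed, draw $x_0\sim\mathcal N(w,I/(dn^2))$, the injected noise, and a uniform step $t^*$.
>    - In each slot, the leader runs (1), the previous $S-1$ leaders of the epoch replay their points, and all other clients query $w$.
>    - Between slots, the leader uploads its position and the reports that are due are uploaded. The server sends the position and the drift to the next leader.
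>    - At the end, the client holding $x_{t^*}$ uploads it, and all clients receive it as the new $w$. Set $\varepsilon\leftarrow0.9\,\varepsilon$.
> 3. All clients query $w$ until time $T$.

## IV. Performance Analysis

The theorems are stated in the original units. The lemmas, and the proofs of Theorems 1 and 2, use the normalization of Section III.

### A. Regret analysis

**Theorem 1.** *In the setting of Section II, RARE satisfies*
$$\mathbb E R(T)\le CM\sigma D\sqrt{T/S}+CM\mathcal E,$$
*where*
$$\mathcal E=\begin{cases}(\beta D^2+\sigma D)\,b\Lambda^3&\text{if }f\text{ is }\beta\text{-smooth},\\ (L+\sigma)D\,(bd\Lambda^2)^{0.52}\,T^{0.48}&\text{if }f\text{ is }L\text{-Lipschitz}.\end{cases}$$
*Here $b=O(dS\Lambda^5)$ in general, and $b=1$ for isotropic Gaussian noise. The expected suboptimality of the final point $w$ obeys the same bound divided by $MT$.*

With $S>M/2$, the regret is $O(\sigma D\sqrt{MT})$ once $T$ exceeds a polynomial in $d$, $M$ and $\beta D/\sigma$ or $L/\sigma$. For smooth objectives and Gaussian noise, $T\ge M\Lambda^6(1+\beta D/\sigma)^2$ suffices in every dimension.

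*Proof.* We use three lemmas. The first two describe the noise.

**Lemma 1.** *If $b\le T$, the noise vectors of the shaped observations are i.i.d. with mean zero. Each such vector $\xi$ can be coupled with $Z\sim\mathcal N(0,\bar\sigma^2I/d)$ so that $\mathbb E\|\xi-Z\|^2\le\bar\sigma^2/(S\Lambda^2)$.*

**Lemma 2.** *We have $\|A\|_{\rm op}^2\le16\kappa\ell^2K$ and $\|A\|_F^2\le32\kappa\ell^2n$. In particular, $\bar\sigma^2\|A\|_{\rm op}^2/d\le\tau/2$.*

The third shows that each epoch makes progress and queries only good points.

**Lemma 3.** *Suppose an epoch starts with $\mathbb EF(w)\le\varepsilon$. Then every step satisfies $\mathbb EF(y_t)\le2\varepsilon$ and $\mathbb E\|x_t\|^2+\mathbb E\|g_t\|^2\le C$. The output $w'$ satisfies $\mathbb EF(w')\le0.9\,\varepsilon$.*

The hypothesis of Lemma 3 holds in the first epoch because $f(0)-f(x^*)\le1$. It holds in later epochs by induction, since decreasing $\varepsilon$ decreases $F$. There are $O(\Lambda)$ epochs because $1/\varepsilon\le n\le T$.

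Every query in an epoch is at $w$ or at some $y_t$, according to a fixed schedule. So the expected regret of one client at level $\varepsilon$ is at most $2\varepsilon\min\{2bn,T\}$. This also covers the final stretch, which is shorter than the epoch that did not fit. Hence
$$\frac{\mathbb ER(T)}M\le C\sum_\varepsilon\min\Big\{\frac{b\bar\sigma^2}{S\varepsilon},T\varepsilon\Big\}+C\sum_\varepsilon\min\{b\varepsilon n_0,T\varepsilon\}.$$

The first sum is geometric on both sides of its crossing point. Since $b\bar\sigma^2\le6\sigma^2$, it is $O(\sigma\sqrt{T/S})$.

In the smooth case, the second sum is $O(b\Lambda^3)$. In the Lipschitz case, its terms are $\min\{bd\Lambda^2\varepsilon^{-12/13},T\varepsilon\}$, and it is $O((bd\Lambda^2)^{13/25}T^{12/25})$. Undoing the normalization gives the regret bound.

Epoch lengths grow geometrically, so the last level satisfies $T\le Cbn$. Its value of $T\varepsilon$ is therefore at most a constant times the sums above. This proves the claim about $w$. ∎

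Lemma 1 is proved in Appendix A, and Lemmas 2 and 3 in Appendix B.

### B. Communication Cost

**Theorem 2.** *In expectation, each active client of RARE sends $O(d\Lambda^6)$ bits, and each client receives $O(d\Lambda^5)$ bits. Inactive clients send nothing. Thus $C_{\rm u}(T)=O(Sd\Lambda^6/M)$ and $C_{\rm d}(T)=O(d\Lambda^5)$.*

*Proof.* By Lemma 3, the root-mean-square norm is $O(1)$ for a position, $O(\kappa K)$ for a report and $O(\kappa n)$ for a drift. All three are $O(1)$. By Jensen's inequality, each transmitted vector therefore costs
$$O\big(d\log(2+1/(\gamma\sqrt d))\big)=O(d\Lambda)$$
bits in expectation.

There are $O(\Lambda)$ epochs, and in each an active client leads $O(\Lambda^3)$ slots. For each such slot, it receives two vectors and sends at most $J+2$. The output of an epoch adds one upload, and one download per client. ∎

The next theorem shows that, for every $S$, no algorithm with this uplink cost improves the leading term of Theorem 1 by more than a factor $O(\Lambda^{7/2})$.

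**Theorem 3.** *Let the noise be $\mathcal N(0,\sigma^2I/d)$. Assume $T\ge(\sigma/\beta D)^2$ for the smooth class, or $T\ge(2\sigma/L)^2$ for the Lipschitz class. If an algorithm has uplink cost at most $C_{\rm u}$ on the whole class, then on some member of the class*
$$\mathbb ER(T)\ge\frac{M\sigma D}{32}\sqrt{T/S'},\qquad S'=\min\{M,\;1+M\Lambda C_{\rm u}/d\}.$$

*Proof.* We follow the Fisher information method of [10]. Let $\lambda=\sigma/(D\sqrt{TS'})$. For $\|\theta\|\le D$, define
$$f_\theta(x)=\lambda\max_{\|u\|\le D}\big\{\langle u,x\rangle-\tfrac12\|u\|^2\big\}-\lambda\langle\theta,x\rangle .$$
This function is convex, $\lambda$-smooth, $2\lambda D$-Lipschitz and minimized at $\theta$, so it lies in the class. If $\bar x$ is the projection of $x$ onto the ball of radius $D$, then
$$\nabla f_\theta(x)=\lambda(\bar x-\theta),\qquad f_\theta(x)-f_\theta(\theta)\ge\tfrac\lambda2\|\bar x-\theta\|^2.$$
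Each client thus effectively observes $T$ independent samples from $\mathcal N(\lambda\theta,\sigma^2I/d)$.

Fix $\theta$ and the seed. The score of all the data is $c\sum_mZ_m$, where $c^2=\lambda^2Td/\sigma^2$ and $Z_m$ is a standard Gaussian vector determined by the data of client $m$.

Let $\Pi$ list all uplink messages, with their senders and times. Each event $\{\Pi=\pi\}$ is a product set over the clients, so their data are independent given $\Pi$. Every query of client $m$ is a function of $\Pi$ and its own data. The score of this pair is
$$c\Big(Z_m+\sum_{m'\ne m}\mathbb E[Z_{m'}\mid\Pi]\Big).$$
By conditional independence, the expected inner product of two distinct summands equals that of the corresponding $Z$'s, which is zero.

A standard Gaussian vector conditioned on an event of probability $P$ has a mean of squared norm at most $2\ln(1/P)$. Apply this to $(Z_1,\dots,Z_M)$. The Fisher information then has trace at most $c^2\min\{Md,\,d+2H(\Pi)\}$.

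Labelling each bit with its sender, time and a continuation flag gives a prefix code for $\Pi$. Hence $H(\Pi)\le(\Lambda+2)MC_{\rm u}+1$ on average over the seed. The trace is therefore at most $6c^2dS'=6d^2/D^2$.

Give $\theta$ the product squared-cosine prior on $[-D/\sqrt d,D/\sqrt d]^d$, whose Fisher information has trace $\pi^2d^2/D^2$. The van Trees inequality [19] says that the mean squared error is at least $d^2$ divided by the sum of the two traces. So every query has $\mathbb E\|\bar x-\theta\|^2\ge D^2/16$. Summing over the $MT$ queries completes the proof. ∎

## V. Conclusion

Under additive sub-Gaussian noise and over long horizons, $d\,\mathrm{polylog}(MT)$ bits per client suffice for order-optimal cumulative regret. Neither strong convexity nor smoothness is needed, and the trade-off with the uplink budget is optimal up to logarithmic factors.

The results are theoretical. The constants are large, and in the Lipschitz case the required horizon is a polynomial of high degree. If every downlink message must be broadcast, as in [1], RARE broadcasts $\tilde O(Sd)$ bits in total; its uplink cost is unchanged. Reducing this broadcast cost, handling constrained domains, and allowing the noise law to depend on the query point remain open.

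## Appendix

We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The symbols $\lesssim$ and $\asymp$ hide absolute constants that do not depend on $C_0$ or $C_1$.

### A. Noise Shaping Routine

We prove Lemma 1. The Gaussian case is immediate. In the general case, the shaped noise depends only on fresh oracle noise and a fresh Gaussian vector. So these vectors are i.i.d., and they have mean zero.

We use Zhai's theorem [20]. If $X_1,\dots,X_N$ are i.i.d. and centered in $\mathbb R^d$ with $\|X_i\|\le r$, then $N^{-1/2}\sum_iX_i$ is within $W_2$ distance $5\sqrt d\,r(1+\ln N)/\sqrt N$ of the centered Gaussian with the same covariance.

Let $\xi$ be the raw noise and $\Sigma\preceq\sigma^2I/d$ its covariance. Sub-Gaussianity of each coordinate and Jensen's inequality give $\mathbb E\exp(\|\xi\|^2/4\sigma^2)\le\sqrt2$.

Let $\tilde\xi$ be $\xi\,\mathbb 1\{\|\xi\|^2\le8\sigma^2\ln b_0\}$ minus its mean. Then $\|\tilde\xi\|\lesssim\sigma\sqrt{\ln b_0}$ and $\|\xi-\tilde\xi\|_{L^2}\lesssim\sigma/\sqrt{b_0}$. Replacing $\xi$ by $\tilde\xi$ moves both the normalized sum and its Gaussian limit by at most $\|\xi-\tilde\xi\|_{L^2}$ in $W_2$. Hence $Y=b_0^{-1/2}\sum_{i\le b_0}\xi_i$ can be coupled with $Y^G\sim\mathcal N(0,\Sigma)$ so that
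$$\mathbb E\|Y-Y^G\|^2\lesssim\sigma^2d\Lambda^3/b_0 .$$

Next, $\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le\mathbb E\|\zeta_1\|^4/b_0\lesssim\sigma^4/b_0$. The matrices $Q=2\sigma^2I/d-\Sigma$ and $\hat Q=2\sigma^2I/d-\hat\Sigma$ both dominate $\sigma^2I/d$. On such matrices, the square root is $\sqrt d/(2\sigma)$-Lipschitz in Frobenius norm. So
$$\mathbb E\|\hat Q^{1/2}-Q^{1/2}\|_F^2\lesssim\sigma^2d/b_0 .$$

The shaped noise is $b_0^{-1/2}(Y+\hat Q^{1/2}Z')$ for an independent standard Gaussian vector $Z'$. The vector $Z=b_0^{-1/2}(Y^G+Q^{1/2}Z')$ has law $\mathcal N(0,\bar\sigma^2I/d)$. Their mean squared distance is $\lesssim\bar\sigma^2d\Lambda^3/b_0$. For large $C_1$, this is at most $\bar\sigma^2/(S\Lambda^2)$. ∎

### B. Proofs of Helper Lemmas

#### 1. Proof of Lemma 2

Each column of $A$ has at most $2+\log_2K\le\ell$ nonzero entries. An entry belonging to a pass in $P_j$ has square at most $4\kappa\ell/|P_j|^2$.

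A row with $|B|<K$ receives only pass-0 noise from the $|B|$ steps of its left sibling. Its squared norm is at most $4\kappa\ell|B|$.

Now let $B$ consist of the slots $[i2^j,(i+1)2^j)$. It receives only level-$j$ reports from slots $s$ with $\lceil s/2^j\rceil\in\{i-1,i-2\}$. There are at most $2^{j+1}$ such slots, and each gives $K|P_j|$ entries. Since $|P_j|\ge2^{j-1}$, the squared norm of the row is at most $16\kappa\ell K$.

By Cauchy–Schwarz in each column,
$$\|A^\top z\|^2\le\ell\sum_Bz_B^2\|A_{B,\cdot}\|^2\le16\kappa\ell^2K\|z\|^2 .$$
For each of the $\ell$ block lengths, the squared row norms sum to at most $16\kappa\ell\min\{|B|,K\}\lceil n/|B|\rceil\le32\kappa\ell n$. This gives the Frobenius bound. The last claim follows from $K\le K_0$. ∎

#### 2. A flatness lemma

The Lipschitz case uses the following variant of an observation in [17].

**Lemma 4.** *Let $f$ be convex and 1-Lipschitz. Let $Y=Y_0+\varsigma Z$, where $Z$ is standard Gaussian and independent of $Y_0$. If $Y'$ is any random vector with $\|Y'-Y\|_{L^2}\le\varrho_0$, then*
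$$\|\nabla f(Y')-\nabla f(Y)\|_{L^2}\lesssim(d^2\varrho_0/\varsigma)^{1/3}.$$

*Proof.* The function $\psi(u)=f(Y+u)-f(Y)-\langle\nabla f(Y),u\rangle$ is convex and nonnegative. Fix $\varrho>0$. The ball of radius $2\varrho$ lies in the convex hull of the points $\pm2\varrho\sqrt d\,\mathbf e_i$. So on this ball,
$$\psi\le\Psi:=\sum_{i=1}^d\big[\psi(2\varrho\sqrt d\,\mathbf e_i)+\psi(-2\varrho\sqrt d\,\mathbf e_i)\big].$$
The linear terms cancel in $\Psi$. The second directional derivatives of $x\mapsto\mathbb Ef(x+\varsigma Z)$ are at most $1/\varsigma$. Hence $\mathbb E\Psi\le4d^2\varrho^2/\varsigma$.

On the ball of radius $\varrho$, every subgradient of $\psi$ has norm at most $\Psi/\varrho$. Also $\|\nabla f(Y')-\nabla f(Y)\|\le2$ always. Splitting on whether $\|Y'-Y\|\le\varrho$ gives
$$\mathbb E\|\nabla f(Y')-\nabla f(Y)\|^2\le8d^2\varrho/\varsigma+4\varrho_0^2/\varrho^2 .$$
Take $\varrho^3=\varrho_0^2\varsigma/d^2$. ∎

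#### 3. Proof of Lemma 3

Here $o(1)$ denotes a quantity that tends to zero as $C_0\to\infty$, uniformly in all other parameters. The definitions give
$$\kappa=o(1)\varepsilon,\quad\kappa n=o(1),\quad\kappa n\bar\sigma^2=o(1)S\varepsilon,\quad\sqrt{\kappa\varepsilon}\asymp\tfrac1n=o(1)\varepsilon,\quad\gamma\sqrt d\le\kappa.\tag{2}$$
In both function classes, $\|\nabla F(x)\|\le2\|x\|+1$, so all second moments below are finite. By Lemma 1, the shaped noise has second moment at most $4\bar\sigma^2$.

**Step 1: a volume-preserving description.** By the construction of $A$,
$$v_t=\nu_t-\kappa\sum_{u<t}a(t,u)g_u+\sqrt{\kappa/\ell}\sum_{B\ni t}(A\xi+e)_B+\sqrt\kappa\,\omega_t,\tag{3}$$
where $e$ and $\omega_t$ are defined as follows.

The vector $e$ collects the quantization errors of the drifts and of the reports of level $j<J$. A drift error is assigned to its slot, and a report error to the one or two blocks where the report is in force. There are $O(n\Lambda)$ such errors, so
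$$\mathbb E\|e\|^2\lesssim n\Lambda\cdot\ell\gamma^2d/\kappa\lesssim\varepsilon/n.$$

The vector $-\sqrt\kappa\,\omega_t$ is the total error, from noise and quantization, of the level-$J$ reports in force at step $t$. These reports have weight $a[k,s]=1$, because $k\ge s+S$. So $\omega_0=0$, the increments of $\omega$ are independent and centered, and
$$\mathbb E\|\omega_t\|^2\lesssim\kappa n\bar\sigma^2/S+n\gamma^2d/\kappa=o(1)\varepsilon.\tag{4}$$

For the analysis only, define $p^0=p'+p''+A\xi+e$ and
$$q^t=q^0+\omega_t-\sqrt\kappa\sum_{u<t}g_u,\qquad p_B^t=p_B^0-\sqrt{\kappa/\ell}\sum_{u<t,\;u\in B}g_u,\qquad r^t=\frac1{\sqrt\ell}\sum_{B\ni t}p_B^t .$$
Then (1) and (3) become
$$v_t=\sqrt\kappa\,(q^t+r^t),\qquad y_t=x_t+U_tv_t,\qquad x_{t+1}=y_t+(1-U_t)(v_t-2\kappa g_t)+\chi_t .$$
Here $\chi_t$ is $-2\kappa(1-U_t)(G'_t-g_t)$, plus a quantization error at the end of a slot. It is centered, and $\|\chi_t\|_{L^2}\lesssim\kappa$.

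Let $X^t=(x_t,q^t,p^t)$ and $\Theta_t=(U_t,\chi_t,\omega_{t+1}-\omega_t)$. The variables $x_0,q^0,p^0,\Theta_0,\Theta_1,\dots$ are independent, because they are built from disjoint sets of independent inputs.

For fixed $\Theta_t$, the map $X^t\mapsto X^{t+1}$ is the composition of four maps:

1. Move $x$ by $U_t$ times the velocity $\sqrt\kappa\,(q+\ell^{-1/2}\sum_{B\ni t}p_B)$.
2. Subtract $\sqrt\kappa\,\nabla F(x)$ from $q$, and $\sqrt{\kappa/\ell}\,\nabla F(x)$ from each $p_B$ with $B\ni t$. This lowers the velocity by $2\kappa g_t$.
3. Move $x$ by $1-U_t$ times the new velocity.
4. Translate $x$ by $\chi_t$ and $q$ by $\omega_{t+1}-\omega_t$.

Each map is a shear or a translation, and so is a measurable bijection preserving Lebesgue measure. Since $\Theta_t$ is independent of $X^t$, differential entropy satisfies
$$h(X^{t+1})\ge h(X^{t+1}\mid\Theta_t)=h(X^t).\tag{5}$$

**Step 2: the entropy inequality.** Define
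$$\Phi_t=\mathbb EF(x_t),\qquad V_t=\tfrac14\mathbb E\big(\|q^t\|^2+\|r^t\|^2\big),\qquad \mathcal T_t=\tfrac12\mathbb E\big(\|q^t\|^2+\|p^t\|^2\big).$$

Let $\mathcal K$ be the relative entropy of the law of $p^0$ with respect to $\mathcal N(0,\tau I)$. Couple each $\xi_{u,i}$ independently with a Gaussian $Z_{u,i}$ as in Lemma 1. Then $p'+p''+AZ$ has law exactly $\mathcal N(0,\tau I)$. Condition on everything except $p''$ and use joint convexity of relative entropy. With Lemmas 1 and 2, this gives
$$\tau\mathcal K\le\mathbb E\|A(\xi-Z)+e\|^2\lesssim\kappa n\bar\sigma^2/S+\varepsilon/n=o(1)\varepsilon .$$

Let $N_B$ be the number of blocks, and put $c_\tau=\frac{\tau d}2(N_B+1)\ln(2\pi\tau)$. The three parts of $X^0$ are independent, and $h(x_0)\ge h(x_0\mid w)$. Therefore
$$\tau h(X^0)\ge\mathcal T_0-\tau\mathcal K+c_\tau+\frac{\tau d}2\ln\frac{2\pi}{dn^2}.$$

For an upper bound, use $h(X^t)\le-\mathbb E\ln\varphi(X^t)$, which holds for every density $\varphi$. Take $\varphi$ to be a centered product Gaussian. Give it variance $\tau/(\delta\alpha)$ in $x$, variance $2\tau$ in $q$ and in the $d$ directions of $p$ that define $r^t$, and variance $\tau$ in the remaining directions. Since $\frac\alpha2\|x\|^2\le F(x)$,
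$$\tau h(X^t)\le\delta\Phi_t+\mathcal T_t-V_t+c_\tau+\frac{\tau d}2\ln\frac{8\pi\tau}{\delta\alpha}.$$

The two logarithmic terms differ by
$$\frac{\tau d}2\ln\frac{4n^2}{\delta\Lambda}\le\frac{\delta\varepsilon}{2\Lambda}\ln T^3\le2\delta\varepsilon .$$
Combining these bounds with (5) gives
$$\mathcal T_0-\mathcal T_t\le\delta\Phi_t-V_t+(2\delta+o(1))\varepsilon.\tag{6}$$
The number of blocks has cancelled, so this bound does not grow with the length of the epoch.

**Step 3: the energy balance.** The second map in Step 1 changes $\frac12(\|q\|^2+\|p\|^2)$ by $-\langle g_t,v_t\rangle+\kappa\|g_t\|^2$. Put $z_t=x_t+v_t$. Since $y_t$ is uniform on the segment from $x_t$ to $z_t$,
$$\mathbb E\big[\langle g_t,v_t\rangle\mid X^t\big]=F(z_t)-F(x_t).$$
This holds for any choice of subgradients. Each increment of $\omega$ adds half its second moment to $\mathcal T$. Summing over steps,
$$\Phi_t=\Phi_0+\mathcal T_0-\mathcal T_t+\tfrac12\mathbb E\|\omega_t\|^2+\sum_{u<t}\eta_u,\qquad\eta_u:=\mathbb E\big[F(x_{u+1})-F(z_u)+\kappa\|g_u\|^2\big].$$

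The vector $x_0-w$ is centered, independent of $w$, and has $L^2$ norm $1/n$. So $\Phi_0\le(1+o(1))\varepsilon$. With (4) and (6),
$$(1-\delta)\Phi_t+V_t\le(1+2\delta+o(1))\varepsilon+\sum_{u<t}\eta_u.\tag{7}$$

**Step 4: the discretization error.** We prove by induction that
$$\Phi_t+V_t\le(1+5\delta)\varepsilon\qquad(0\le t<n).\tag{8}$$
Assume this for all $u<t$. For those $u$,
$$\|x_u\|_{L^2}\lesssim1,\qquad\|v_u\|_{L^2}\lesssim1/n,\qquad\|g_u\|_{L^2}\lesssim1,\qquad\|x_{u+1}-z_u\|_{L^2}\lesssim\kappa,\tag{9}$$
where $x_{u+1}-z_u=-2\kappa(1-U_u)g_u+\chi_u$. By (7), it is enough to show that $\sum_{u<t}\eta_u\le o(1)\varepsilon$.

*Smooth case.* The function $F$ is nonnegative and 2-smooth, so $\|\nabla F\|^2\le4F$. Hence $\nabla F$ has second moment $\lesssim\varepsilon$ at each of $x_u$, $y_u$ and $z_u$. Smoothness also gives
$$F(x_{u+1})-F(z_u)\le\langle\nabla F(z_u),x_{u+1}-z_u\rangle+\|x_{u+1}-z_u\|^2 .$$
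The vector $\chi_u$ is centered and independent of $z_u$. Therefore $\eta_u\lesssim\kappa\varepsilon+\kappa^2\lesssim\kappa\varepsilon$. By (2), the sum is at most $o(1)\varepsilon$.

*Lipschitz case.* By convexity,
$$\eta_u\le\mathbb E\big[\langle\nabla F(x_{u+1}),-2\kappa(1-U_u)g_u+\chi_u\rangle+\kappa\|g_u\|^2\big].$$
In particular, $\eta_u\lesssim\kappa$.

Let $\bar g$ be independent of $(U_u,\chi_u)$, with $\|\bar g\|_{L^2}\lesssim1$. If both $\nabla F(x_{u+1})$ and $g_u$ are replaced by $\bar g$, the expectation vanishes, because $\mathbb E[2(1-U_u)]=1$. Cauchy–Schwarz then gives
$$\eta_u\lesssim\kappa\big(\|g_u-\bar g\|_{L^2}+\|\nabla F(x_{u+1})-\bar g\|_{L^2}\big).\tag{10}$$

To choose $\bar g$, put $\mu=\varepsilon n$ and $m=\lceil\sqrt\mu\rceil$, so that $\kappa\asymp1/(\mu n)$. Let $u\ge m$. For $u-m\le i<u$, let $\tilde v_i$ be the right side of (3) at step $i$, with the gradients of index at least $u-m$ deleted. Set
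$$Y=x_{u-m}+\sum_{i=u-m}^{u-1}\tilde v_i,\qquad\bar g=\nabla F(Y).$$
Then $Y$ is independent of $(U_u,\chi_u)$. By (9), both $y_u$ and $x_{u+1}$ are within $L^2$ distance $\lesssim m^2\kappa+1/n\lesssim1/n$ of $Y$.

The singleton variables $p''_{\{i\}}$ with $i\ge u-m$ affect neither $x_{u-m}$ nor the earlier gradients. They enter $Y$ only through $\sqrt{\kappa/\ell}\sum_{i=u-m}^{u-1}p''_{\{i\}}$. So $Y$ has the form required in Lemma 4, with
$$\varsigma^2=\frac{m\kappa\tau}{2\ell}\gtrsim\frac{\sqrt\mu}{n^2d\Lambda^2}.$$
The regularizer adds $O(1/n)$ to each gradient difference in (10). Lemma 4 therefore gives
$$\eta_u\lesssim\kappa\big(d^{5/2}\Lambda\mu^{-1/4}\big)^{1/3}\le\kappa\,d\Lambda\,\mu^{-1/12}.$$
Using $\eta_u\lesssim\kappa$ for $u<m$, we get
$$\sum_{u<t}\eta_u\lesssim m\kappa+d\Lambda\mu^{-13/12}.$$
The first term is $\lesssim1/n$. The second is $o(1)\varepsilon$, because $\mu\ge C_0d\Lambda^2\varepsilon^{-12/13}$.

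This proves (8), and hence (9), for all steps. By (9), $|\mathbb EF(y_t)-\Phi_t|\lesssim1/n=o(1)\varepsilon$. The claims of the lemma about individual steps follow.

**Step 5: contraction.** Let $\bar\Phi$ and $\bar V$ be the averages of $\Phi_t$ and $V_t$ over the epoch. Convexity gives $F(y_t)\le F(x^*)+\langle g_t,y_t-x^*\rangle$, and $F(x^*)\le\delta\varepsilon/2$. With (9),
$$\bar\Phi\le\frac1n\sum_{t<n}\mathbb E\langle g_t,x_t-x^*\rangle+\big(\tfrac\delta2+o(1)\big)\varepsilon .$$

Put $\Gamma_t=\sum_{u\le t}g_u$. Summation by parts gives
$$\sum_{t<n}\langle g_t,x_t-x^*\rangle=\langle\Gamma_{n-1},x_{n-1}-x^*\rangle-\sum_{t<n-1}\langle\Gamma_t,x_{t+1}-x_t\rangle .$$
We have $-\sqrt\kappa\,\Gamma_t=q^t-\phi_t$, where $\phi_t=q^0+\omega_t+\sqrt\kappa\,g_t$ satisfies $\mathbb E\|\phi_t\|^2\le(\delta+o(1))\varepsilon$. Also, $(x_{t+1}-x_t)/\sqrt\kappa$ equals $q^t+r^t$ up to an error of $L^2$ norm $o(1)\sqrt\varepsilon$. The inequality
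$$\langle q-\phi,q+r\rangle\le2\big(\|q\|^2+\|r\|^2\big)+\|\phi\|^2$$
then gives
$$-\mathbb E\langle\Gamma_t,x_{t+1}-x_t\rangle\le8V_t+(\delta+o(1))\varepsilon .$$

For the boundary term, (8) gives $\sqrt\kappa\,\|\Gamma_{n-1}\|_{L^2}\le2.1\sqrt\varepsilon$ and $\|x_{n-1}-x^*\|_{L^2}\le1.5/\sqrt\delta$. Since $n\sqrt\kappa=(\delta^3\varepsilon)^{-1/2}$, its expectation divided by $n$ is at most $3.15\,\delta\varepsilon$.

Altogether, $\bar\Phi\le8\bar V+5\delta\varepsilon$ for large $C_0$. By (8), $\bar V\le(1+5\delta)\varepsilon-\bar\Phi$. Hence
$$\mathbb EF(x_{t^*})=\bar\Phi\le\frac{8+45\delta}9\,\varepsilon<0.894\,\varepsilon .$$
Quantizing $x_{t^*}$ adds at most $o(1)\varepsilon$. So $\mathbb EF(w')\le0.9\,\varepsilon$ when $C_0$ is a sufficiently large absolute constant. ∎
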